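# A SHORT SOLUTION OF THE INVERSE MATROID PROBLEM UNDER WEIGHTED HAMMING DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $B$ be a base of a matroid of rank $n$ on $m$ elements with nonnegative utilities. The utilities may be changed within prescribed bounds, and each changed element incurs a nonnegative penalty. Aman, Hassanpour and Tayyebi proved that a change of least total penalty making $B$ optimal can be found in $O(n^3m)$ time, when independence tests and arithmetic operations take constant time. We give a short proof that uses only the matroid axioms. Each element receives a twin that carries its most favourable permitted utility. The bounds and the optimality of $B$ are then expressed by a single node cover condition, with no preprocessing and no case analysis. In the same model, the construction gives a formula for the bottleneck version and solves it in $O(nm)$ time.

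*Mathematics Subject Classification:* 90C27, 05B35.

*Key words:* inverse optimization, matroid, Hamming distance, node cover.

## 1 Introduction

A matroid $(S,\mathcal J)$ consists of a finite set $S$ and a nonempty family $\mathcal J$ of subsets of $S$, called independent, with two properties:

- Subsets of independent sets are independent.
- (Augmentation) If $X,Y\in\mathcal J$ and $|X|<|Y|$, then $X+y\in\mathcal J$ for some $y\in Y\setminus X$.

We write $X+y$ and $X-y$ for adding and deleting one element, and $\mathbf v(X)$ for $\sum_{e\in X}v_e$. The independent sets of largest size are the bases.

An instance of the inverse problem consists of a matroid, a base $B$ and four nonnegative vectors on $S$: the utilities $\mathbf c$, the bounds $\mathbf l$ and $\mathbf u$, and the penalties $\mathbf w$. A vector $\mathbf d\in\mathbb R^S$ is *feasible* if

- (I) $\mathbf d(X)\le \mathbf d(B)$ for all $X\in\mathcal J$;
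- (II) $c_e-l_e\le d_e\le c_e+u_e$ for all $e\in S$.

To require $\mathbf d\ge \mathbf 0$ as well, replace $l_e$ by $\min\{l_e,c_e\}$. Let
$$D(\mathbf d)=\{e\in S: d_e\ne c_e\}.$$
The *sum-type problem* asks for a feasible $\mathbf d$ minimizing $\mathbf w(D(\mathbf d))$. The *bottleneck-type problem* asks for one minimizing $\max_{e\in D(\mathbf d)}w_e$, where an empty maximum is $0$. In both cases an algorithm must also recognize infeasible instances.

Put $m=|S|$ and $n=|B|$. We assume $0<n<m$, since otherwise $\mathbf d=\mathbf c$ is optimal. As in [2], an independence test, an arithmetic operation and a comparison each take $O(1)$ time.

The main theorem of Aman, Hassanpour and Tayyebi [2, Theorem 2] says that the sum-type problem is solvable in $O(n^3m)$ time. Section 2 describes their proof and related work. Section 3 gives the new proof. Section 4 deduces an $O(nm)$ bound for the bottleneck-type problem, for which [2, Theorem 3] gives $O(nm\log m)$. Section 5 concludes.

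## 2 Earlier work

He, Zhang and Yao [9] solved the sum-type problem for spanning trees by means of minimum weight node covers in bipartite graphs. Bottleneck versions for trees were treated by Duin and Volgenant [6] and by Zhang, Zhang and He [11], the latter again through node covers. Bérczi, Mendoza-Cadena and Varga [5] solved the bottleneck problem for general set systems with an optimization oracle. For inverse matroid problems under the $l_1$ and $l_\infty$ norms, see [4] and its references.

For the sum-type problem on matroids, the only earlier proof known to us is that of [2]. It derives an optimality criterion from the symmetric base exchange theorem. Two lemmas then put solutions into a normal form, and a proposition characterizes feasibility. Next, the constraints are sorted into five cases in order to fix some variables and delete some constraints. The remaining program is a node cover problem, for which a maximum flow bound is quoted.

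We keep two ideas from this line of work: the target is a bipartite node cover, and a changed utility may as well be moved to its bound. Covering a graph of violated inequalities is also familiar from monotone relabelling of data [10]. The simplification is to make the bounds *nodes of the graph*. One short argument (Lemma 2) then replaces both normal form lemmas, the feasibility test, the five cases and the preprocessing. The same lemma makes the binary search of [2] unnecessary in the bottleneck case.

The other two ingredients are classical, and we prove them so that nothing has to be quoted. Lemma 1 is the usual exchange criterion, obtained here without symmetric exchange. Lemma 3 stands in for the flow bound quoted in [2]. Its algorithm is a stripped-down form of the push–relabel method of Goldberg and Tarjan [8], with the two-edge pushes of Ahuja, Orlin, Stein and Tarjan [1]. Reading off the optimum at an empty level is a standard device; see Frank and Miklós [7].

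## 3 The sum-type problem

Call $(i,j)$ an *exchange pair* if $i\in B$, $j\in S\setminus B$ and $B-i+j\in\mathcal J$.

**Lemma 1.** *Condition (I) implies that $d_j\le d_i$ for every exchange pair $(i,j)$. The converse holds if $\mathbf d$ is nonnegative on $B$.*

*Proof.* For the first claim, take $X=B-i+j$ in (I).

For the converse, choose an independent set $X$ that maximizes $\mathbf d(X)$ and, subject to this, $|X\cap B|$. It is a base, since otherwise we could augment it from $B$ without lowering $\mathbf d(X)$. Suppose that $X\neq B$, and choose $i\in B\setminus X$ with $d_i$ smallest. Augmenting $B-i$ from $X$ gives an exchange pair $(i,j)$ with $j\in X\setminus B$. Augmenting $X-j$ from $B$ gives $k\in B\setminus X$ with $X-j+k\in\mathcal J$. Since $d_k\ge d_i\ge d_j$, the set $X-j+k$ contradicts the choice of $X$. Hence $X=B$. $\square$

Give each $e\in S$ a *twin* $e'$, a new object with utility and weight
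$$
c_{e'}=\begin{cases}c_e+u_e,& e\in B,\\ c_e-l_e,& e\notin B,\end{cases}
\qquad\qquad w_{e'}=W:=1+\mathbf w(S).
$$
The nodes of the *conflict graph* $G$ are the elements and their twins. For every exchange pair $(i,j)$,
$$
\text{join } a\in\{i,i'\}\text{ to } b\in\{j,j'\}\quad\text{whenever } c_a<c_b .
$$
The graph is bipartite, and one side consists of the $2n$ elements and twins belonging to $B$. It can be built in $O(nm)$ time. A *cover* is a set of nodes that meets every edge.

For $Y\subseteq S$, define $\mathbf d^Y$ by $d^Y_e=c_{e'}$ if $e\in Y$, and $d^Y_e=c_e$ otherwise. Clearly $D(\mathbf d^Y)\subseteq Y$.

**Lemma 2.**

*(a) If $\mathbf d$ is feasible, then $D(\mathbf d)$ is a cover of $G$.*

*(b) If $Y\subseteq S$ is a cover of $G$, then $\mathbf d^Y$ is feasible.*

*Proof.* (a) Let $(i,j)$ be an exchange pair, and let $a\in\{i,i'\}$ and $b\in\{j,j'\}$ lie outside $D(\mathbf d)$. Each of these nodes is an unchanged element or a twin, so (II) gives $d_i\le c_a$ and $c_b\le d_j$. By Lemma 1,
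$$c_b\le d_j\le d_i\le c_a .$$
Thus $a$ and $b$ are not joined.

(b) The vector $\mathbf d^Y$ satisfies (II) and is nonnegative on $B$. Each $d^Y_e$ is the utility of a node outside $Y$, namely $e'$ if $e\in Y$ and $e$ otherwise. For an exchange pair $(i,j)$, the two nodes obtained in this way are not joined, because $Y$ is a cover. Hence $d^Y_j\le d^Y_i$, and Lemma 1 gives (I). $\square$

This is the whole reduction. It remains to find a cover of minimum weight, and a reader who accepts the standard flow bound for that task can go directly to Theorem 1.

Consider any bipartite graph with nonempty sides $P$ and $Q$, of sizes $p$ and $q$, and with nonnegative node weights $\mathbf w$. Discard the isolated nodes of $Q$. Let each $b\in Q$ distribute its weight over its edges, in amounts $x_{ab}\ge0$ with $\sum_a x_{ab}=w_b$. The *load* of $a\in P$ is $L_a=\sum_b x_{ab}$, and $a$ is *overloaded* if $L_a>w_a$.

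Write $N(Z)$ for the set of neighbours of $Z\subseteq P$. A cover $Y$ must contain $N(Z)$ for $Z=P\setminus Y$. Therefore, for every distribution,
$$
\mathbf w(Y)\ \ge\ \mathbf w(P\setminus Z)+\sum_{a\in Z}L_a\ \ge\ \sum_{a\in P}\min\{w_a,L_a\}. \tag{1}
$$
The following algorithm finds a cover and a distribution for which equality holds.

**Algorithm 1.**

**Initialization:** Take any distribution, and give every $a\in P$ the height $h_a=0$.

**Step 1:** For each $b\in Q$, choose a neighbour $\lambda(b)$ of least height.

**Step 2:** Visit the nodes $a\in P$ in nonincreasing order of height. At $a$, go through the neighbours $b$ with $h_{\lambda(b)}<h_a$. For each of them, if $a$ is still overloaded, move the amount $\min\{x_{ab},L_a-w_a\}$ from the edge $ab$ to the edge $\lambda(b)b$.

**Step 3:** If some overloaded node has height less than $p$, raise one such node by $1$ and return to Step 1.

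**Output:** Choose $t\in\{0,\dots,p\}$ that is not the height of any of the $p$ nodes. With $Z=\{a\in P:h_a<t\}$, return $Y=(P\setminus Z)\cup N(Z)$.

**Lemma 3.** *Algorithm 1 finds a cover of minimum weight in $O(p^3q)$ time.*

*Proof.* There are at most $p^2$ raises. One round of Steps 1–3 takes $O(pq)$ time, if we store the loads and sort the heights by buckets. This gives the time bound.

We claim that throughout the algorithm:

- (A) if $h_a>0$, then $L_a\ge w_a$;
- (B) if $x_{ab}>0$, then $h_a\le h_v+1$ for every neighbour $v$ of $b$.

Both statements hold initially. Property (A) persists because only overloaded nodes are raised and no node gives away more than its excess. Step 2 preserves (B) because weight is moved only to lowest neighbours.

Now let $a$ be the node raised in Step 3. Only edges at $a$ could come to violate (B). Load moves strictly downwards, so $a$ received none during or after its visit. It was therefore overloaded throughout the visit, and it emptied every edge $ab$ with $h_{\lambda(b)}<h_a$. Thus, just before the raise, no $b$ with $x_{ab}>0$ has a neighbour lower than $a$. So (B) survives the raise.

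The output $Y$ is clearly a cover. A node $b\in N(Z)$ has a neighbour of height at most $t-1$. By (B), all its weight goes to nodes of height at most $t$, and these lie in $Z$. Hence $\mathbf w(N(Z))=\sum_{a\in Z}L_a$. We have $L_a\le w_a$ on $Z$ by the stopping rule, and $L_a\ge w_a$ on $P\setminus Z$ by (A). So $Y$ attains equality in (1) and has minimum weight. $\square$

**Theorem 1** (Aman, Hassanpour and Tayyebi [2]). *For nonnegative $\mathbf c,\mathbf l,\mathbf u,\mathbf w$ and constant-time independence tests, the sum-type problem can be solved in $O(n^3m)$ time.*

*Proof.* Build $G$ and find a cover $Y$ of minimum weight by Lemma 3. Since $p=2n$ and $q\le 2m$, this takes $O(n^3m)$ time.

If $Y$ contains a twin, then $\mathbf w(Y)>\mathbf w(S)$, so no subset of $S$ is a cover. By Lemma 2(a), the instance is infeasible.

Otherwise $\mathbf d^Y$ is feasible by Lemma 2(b). For every feasible $\mathbf d$, Lemma 2(a) gives
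$$\mathbf w(D(\mathbf d^Y))\le \mathbf w(Y)\le \mathbf w(D(\mathbf d)).$$
Hence $\mathbf d^Y$ is optimal. $\square$

**Remark 1.** In [2] the theorem is stated with (I) replaced by the inequalities of Lemma 1. Lemma 2 uses (I) only through these inequalities, so the proof covers that formulation too.

**Remark 2.** The node cover step is inherent in the problem. Given a bipartite graph with sides $P,Q$ and biadjacency matrix $A$, take the column matroid of the real matrix $[\,I\mid A\,]$ and the base $B=P$. Let $\mathbf c$ be $0$ on $P$ and $1$ on $Q$, and put $\mathbf l=\mathbf c$ and $\mathbf u=\mathbf 1$. The conflict graph is then the given graph together with isolated twins, and the node weights on $P\cup Q$ may be any nonnegative numbers.

## 4 The bottleneck-type problem

For this objective each edge of $G$ can simply be covered by its lighter end. Put
$$
\beta=\max_{ab\in E(G)}\min\{w_a,w_b\},
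$$
with $\beta=0$ if $G$ has no edges.

**Theorem 2.** *Under the assumptions of Theorem 1, the bottleneck-type problem is infeasible if $\beta=W$. Otherwise its optimal value is $\beta$, attained by $\mathbf d^Y$ for $Y=\{e\in S:w_e\le\beta\}$. It can therefore be solved in $O(nm)$ time.*

*Proof.* The largest weight in any cover is at least $\beta$. By Lemma 2(a), every feasible vector has objective value at least $\beta$. This is impossible if $\beta=W$, since all elements of $S$ have smaller weight.

If $\beta<W$, the lighter end of every edge lies in $Y$. By Lemma 2(b), $\mathbf d^Y$ is feasible, and its objective value is at most $\beta$. Finally, one scan of the $O(nm)$ edges computes $\beta$. $\square$

## 5 Conclusion

Once the bounds are represented by twins, the sets of elements whose modification can make $B$ optimal are exactly the twin-free covers of one bipartite graph. Both theorems of [2] follow from this fact, the second without its logarithmic factor, and the proofs require no result beyond the matroid axioms.

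Algorithm 1 was chosen for its short analysis. One may instead use the usual minimum cut formulation of bipartite node cover [3] together with the algorithm of [1]. That algorithm takes $O(n_1|E|+n_1^3)$ time on a bipartite network with edge set $E$ and $n_1$ nodes on its smaller side. The bound in Theorem 1 then becomes $O(n^2m)$.
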